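# A Short Convergence Proof for the Chen–Mangasarian Smoothing Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Chen and Mangasarian for their smoothing method. For a regular mixed complementarity problem (MCP) with a locally Lipschitz Jacobian, any accumulation point of the iterates is an $\epsilon$-accurate solution, and the whole sequence converges to it quadratically. The proof rests on one descent inequality, which also confines the iterates to a level set of the natural residual. When the initial smoothing parameter does not exceed its cap, as the original proof tacitly assumes, our level is lower than the original one. An example shows that the original level-set assertion can fail without that assumption. We also prove their approximation theorems for solvable nonlinear complementarity problems (NCPs) and MCPs in a few lines, with the best constant in the underlying scalar inequality.

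## 1 Introduction

Two real numbers $a$ and $b$ are nonnegative and complementary precisely when
$$\phi_0(a,b):=\min\{a,b\}=a-(a-b)_+=0 .$$
Chen and Mangasarian [2] replace $(x)_+=\max\{x,0\}$ by $p(x,\alpha)=x+\frac1\alpha\log(1+e^{-\alpha x})$. With $\beta=1/\alpha$, this turns $\phi_0$ into the smooth function
$$\phi_\beta(a,b)=a-p(a-b,\alpha)=-\beta\log\left(e^{-a/\beta}+e^{-b/\beta}\right).\tag{1}$$
They show that, for a solvable problem, the smooth equations can be solved approximately and that the resulting points are nearly complementary [2, Theorems 3.3 and 4.2]. Their analysis culminates in a convergence theorem for a Newton–Armijo method that adjusts $\alpha$ as it runs [2, Theorem 4.3]. We take this as their main theorem, and we prove the approximation theorems as well.

Our argument draws on several earlier ideas. The log-sum-exp form (1) and its derivatives are well known; see for example [6]. Bounds on the smoothing error are used to keep the iterates of other methods in a level set in [3] and [5], and the smoothing parameter is made part of the merit function in [8]. For a fixed equation, Eisenstat and Walker [4] analyze backtracking through the unsquared residual norm. Polyak and Tremba [7] observe, for a stepsize computed from known constants, that each damped Newton step lowers this norm by a fixed amount, so that only finitely many steps are damped. We apply that observation locally, to the Armijo rule. Haddou and Maheux [9, Proposition 3.1] give a short proof that $ab\le\beta^2$ at exact zeros of (1). None of these results is assumed below.

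In Section 2 we differentiate (1). In Section 3 we prove the approximation theorem for the NCP. Section 4 treats the MCP and contains the main result, Theorem 4.2, whose proof needs only Lemmas 2.1 and 4.1. Section 5 compares the proof with earlier ones. The Appendix concerns the case in which the initial parameter exceeds its cap.

As for notation, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\nabla F$ is the Jacobian of $F$, and $\mathbf 1$ is a vector of ones. Results of [2] are numbered as in the technical report.

## 2 The Smoothing Function

The convergence proof uses two properties of $\phi_\beta$.

**Lemma 2.1** *For $\beta>0$, the partial derivatives of $\phi_\beta$ with respect to $a$ and $b$ are positive. For $0\le\beta'\le\beta$,*
$$0\le\phi_{\beta'}(a,b)-\phi_\beta(a,b)\le(\beta-\beta')\log2 .\tag{2}$$

**Proof** Let $\theta=e^{-a/\beta}/(e^{-a/\beta}+e^{-b/\beta})\in(0,1)$. Differentiating (1) gives
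$$\partial_a\phi_\beta=\theta,\qquad \partial_b\phi_\beta=1-\theta,\qquad \partial_\beta\phi_\beta=\theta\log\theta+(1-\theta)\log(1-\theta)\in[-\log2,0].$$
Integrate the last relation. The value $\beta'=0$ is allowed because $\phi_\beta=\phi_0-\beta\log(1+e^{-|a-b|/\beta})\to\phi_0$ as $\beta\to0$. $\square$

## 3 The Nonlinear Complementarity Problem

Given $F:R^n\to R^n$, the NCP asks for an $x$ with $0\le x\perp F(x)\ge0$. We begin with a single pair of numbers. Let
$$C_*(\delta_1)=\left(\max\{\log2,\ \delta_1-\log2\}\right)^2 .$$

**Proposition 3.1** *Let $\beta>0$ and $\delta_1\ge0$. If*
$$-\delta_1\beta\le\phi_\beta(a,b)\le0,\tag{3}$$
*then*
$$(-a)_+\le\delta_1\beta,\qquad(-b)_+\le\delta_1\beta,\qquad(ab)_+\le C_*(\delta_1)\beta^2 .\tag{4}$$

**Proof** With $s=a/\beta$ and $t=b/\beta$, condition (3) reads
$$1\le e^{-s}+e^{-t}\le e^{\delta_1}.$$
Hence $s,t\ge-\delta_1$. For the product we may assume $st>0$. Put $m=\sqrt{st}$.

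If $s,t<0$, the arithmetic-geometric mean inequality gives $2e^m\le2e^{-(s+t)/2}\le e^{-s}+e^{-t}\le e^{\delta_1}$. So $m\le\delta_1-\log2$.

If $s,t>0$, multiplying $1\le e^{-s}+e^{-t}$ by $e^{s+t}$ gives $(e^s-1)(e^t-1)\le1$. By the Cauchy–Schwarz inequality,
$$e^m-1=\sum_{j\ge1}\sqrt{\frac{s^j}{j!}}\sqrt{\frac{t^j}{j!}}\le\sqrt{(e^s-1)(e^t-1)}\le1 .$$
So $m\le\log2$. $\square$

The pairs $a=b=\beta\log2$ and $a=b=\beta(\log2-\delta_1)$ satisfy (3), so $C_*$ cannot be lowered. It never exceeds the constant
$$C(\delta_1)=\max\{2,\ (e^{\delta_1}-1)\log^2(e^{\delta_1}-1)\}$$
of [2]. Indeed, $C_*=\log^22<2$ if $\delta_1\le2\log2$, and otherwise $e^{\delta_1}-1\ge e^{\delta_1}/2>1$. The next theorem therefore contains [2, Theorem 3.3].

**Theorem 3.1** *Let the NCP be solvable, let $\beta>0$ and let $\delta_1\ge\log2$. Then there is an $x$ for which all pairs $(x_i,F_i(x))$ satisfy (3). Every such $x$ satisfies*
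$$(-x)_+\le\delta_1\beta\mathbf 1,\qquad(-F(x))_+\le\delta_1\beta\mathbf 1,\qquad(x^TF(x))_+\le nC_*(\delta_1)\beta^2 .$$

**Proof** A solution of the NCP satisfies (3), by (2) with $\beta'=0$. For the bounds, apply (4) to each pair and sum the products. $\square$

## 4 The Mixed Complementarity Problem

The data of an MCP are $F:R^n\to R^n$ and bounds $-\infty\le l_i<u_i\le\infty$. Partition the indices into $I$ (no finite bound), $J$ (only $l_i$ finite), $K$ (only $u_i$ finite) and $L$ (both finite). The unknown is $y=(x,w,v)\in R^N$, where $w$ and $v$ are indexed by $L$ and $N=n+2|L|$. For $\beta\ge0$, let $R_\beta(y)\in R^N$ have the components
$$\begin{array}{ll}
F_i(x), & i\in I,\\[2pt]
\phi_\beta(x_i-l_i,\,F_i(x)), & i\in J,\\[2pt]
-\phi_\beta(u_i-x_i,\,-F_i(x)), & i\in K,\\[2pt]
F_i(x)-w_i+v_i,\quad\phi_\beta(x_i-l_i,\,w_i),\quad\phi_\beta(u_i-x_i,\,v_i),\qquad & i\in L.
\end{array}\tag{5}$$
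The natural residual is $r=R_0$, and the MCP is the equation $r(y)=0$. A point $y$ is *$\epsilon$-accurate* if $\|r(y)\|_\infty\le\epsilon$. By (2),
$$\|R_\beta(y)-R_{\beta'}(y)\|\le\kappa|\beta-\beta'|\quad\text{for }\beta,\beta'\ge0,\qquad\text{where }\kappa=\sqrt N\log2 .\tag{6}$$

We first obtain [2, Theorem 4.2], with $C_*$ in place of $C$.

**Theorem 4.1** *Let the MCP be solvable, let $\beta>0$ and let $\delta_1\ge\log2$. Then there is a $y$ at which each argument pair of $\phi_\beta$ in (5) satisfies (3) and each remaining component of (5) is at most $\delta_1\beta$ in absolute value. At every such $y$, each pair satisfies (4).*

**Proof** By (2), any solution of the MCP is such a point. The second assertion is Proposition 3.1. $\square$

From here on, $F$ is continuously differentiable. The following notion is that of [2].

**Definition 4.1** *The MCP is regular if $\nabla F(x)+D$ is nonsingular for every $x$ and every diagonal matrix $D$ with $D_{ii}=0$ for $i\in I$ and $D_{ii}>0$ for $i\notin I$.*

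**Lemma 4.1** *For a regular MCP and $\beta>0$, the matrix $\nabla R_\beta(y)$ is nonsingular at every $y$.*

**Proof** Let $(\xi,\omega,\eta)$ lie in its kernel and put $h=\nabla F(x)\xi$. By Lemma 2.1, the differential of $\phi_\beta$ vanishes on $(\Delta a,\Delta b)$ exactly when $\Delta b=-\tau\Delta a$, where $\tau=\partial_a\phi_\beta/\partial_b\phi_\beta>0$. The rows of (5) thus give $h_i=0$ on $I$, $h_i=-\tau_i\xi_i$ on $J\cup K$, and $h_i=\omega_i-\eta_i=-(\tau_i+\tau_i')\xi_i$ on $L$, with $\tau_i,\tau_i'>0$. Regularity forces $\xi=0$. Then $\omega_i=-\tau_i\xi_i=0$ and $\eta_i=\tau_i'\xi_i=0$. $\square$

We now restate [2, Algorithm 4.1]. Let $f_\beta=\frac12\|R_\beta\|^2$. Let $\alpha(y)=\max\{q,\sqrt q\}$, where $q=\sqrt N/\|r(y)\|\in(0,\infty]$.

**Algorithm 4.1 (Chen–Mangasarian)** *Choose $\epsilon>0$, $\nu_1\ge\nu>1$, $0<\delta<1$, $0<\sigma<\frac12$, a finite $\alpha_{\max}\ge\sqrt2/\epsilon$, and $x_0\in R^n$.*

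(1) **Initialization** *Form $y_0$ from $x_0$ by taking $w_i=(F_i(x_0))_+$ and $v_i=(-F_i(x_0))_+$. We assume $r(y_0)\ne0$, since otherwise the MCP is solved. Set $\alpha_0=\alpha(y_0)$ and repeat (2) and (3) for $k=0,1,\dots$*

(2) **Newton–Armijo Step** *Put $\beta_k=1/\alpha_k$, $\rho_k=\|R_{\beta_k}(y_k)\|$ and $d_k=-\nabla R_{\beta_k}(y_k)^{-1}R_{\beta_k}(y_k)$. Set $y_{k+1}=y_k+\lambda_kd_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with*
$$\|R_{\beta_k}(y_k+\lambda d_k)\|\le\sqrt{1-2\sigma\lambda}\;\rho_k .\tag{7}$$

(3) **Parameter Update** *Set $\alpha_{k+1}=\min\{\tilde\alpha_k,\alpha_{\max}\}$, where*
$$\tilde\alpha_k=\begin{cases}\alpha(y_{k+1})&\text{if }\alpha(y_{k+1})\ge\nu\alpha_k,\\ \nu_1\alpha_k&\text{if }\alpha(y_{k+1})<\nu\alpha_k\text{ and }\|\nabla f_{\beta_k}(y_{k+1})\|\le\epsilon,\\ \alpha_k&\text{otherwise.}\end{cases}$$

Since $\nabla f_{\beta_k}(y_k)^Td_k=-\rho_k^2$, condition (7) is exactly the Armijo condition for $f_{\beta_k}$ used in [2]. In computation, one stops at the first $\epsilon$-accurate iterate. In order to speak of limits and rates, we let the iteration continue.

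**Theorem 4.2** *Consider a regular MCP with $\nabla F$ locally Lipschitz continuous.*

*(1) Algorithm 4.1 defines a sequence $\{y_k\}$.*

*(2) Every accumulation point $\bar y$ satisfies $R_{1/\alpha_{\max}}(\bar y)=0$ and $\|r(\bar y)\|_\infty<\epsilon/2$.*

*(3) If there is an accumulation point, then $\{y_k\}$ converges to it quadratically. In particular, the stopping test is met after finitely many steps.*

*(4) All iterates lie in the set*
$$\left\{y\ \Big|\ \|r(y)\|\le\|r(y_0)\|+\frac{2\kappa}{\min\{\alpha_0,\alpha_{\max}\}}\right\}.\tag{8}$$
*If this set is bounded, then $\{y_k\}$ converges quadratically to an $\epsilon$-accurate solution.*

**Proof** The direction $d_k$ exists by Lemma 4.1. If $\rho_k=0$, then $\lambda=1$ satisfies (7). Otherwise $\|R_{\beta_k}(y_k+\lambda d_k)\|^2$ has derivative $-2\rho_k^2<-2\sigma\rho_k^2$ at $\lambda=0$, so all small $\lambda>0$ satisfy (7). This proves (1).

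*Descent.* For $k\ge1$ we have $\alpha_k\le\alpha_{k+1}\le\alpha_{\max}$, and each increase either multiplies $\alpha_k$ by at least $\nu$ or reaches the cap. So $\alpha_k$ equals a constant $\bar\alpha$ for all large $k$. By (6), (7) and $\sqrt{1-2\sigma\lambda}\le1-\sigma\lambda$,
$$\rho_{k+1}\le(1-\sigma\lambda_k)\rho_k+\kappa|\beta_k-\beta_{k+1}|,\qquad k\ge0 .$$
Therefore the nonnegative numbers $V_k=\rho_k+\kappa\beta_k$ satisfy
$$V_{k+1}\le V_k-\sigma\lambda_k\rho_k,\qquad k\ge1 .\tag{9}$$
It follows that $\lambda_k\rho_k\to0$. It also follows, using (6), that for $k\ge1$
$$\|r(y_k)\|\le V_k\le V_1\le\|r(y_0)\|+\kappa\left(\beta_0+|\beta_0-\beta_1|+\beta_1\right)=\|r(y_0)\|+2\kappa\max\{\beta_0,\beta_1\}.$$
Since $\alpha_1\ge\min\{\alpha_0,\alpha_{\max}\}$, the iterates lie in (8). Thus (4) will follow from (2) and (3).

*Unit steps.* Let $\bar y$ be an accumulation point and write $R=R_{1/\bar\alpha}$. The Jacobian $\nabla R$ is nonsingular and locally Lipschitz. Hence there are $M,H>0$ such that, for all $y,z$ within distance $1$ of $\bar y$,
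$$\|\nabla R(y)^{-1}\|\le M,\qquad\|R(z)-R(y)-\nabla R(y)(z-y)\|\le H\|z-y\|^2 .\tag{10}$$
Let $U$ be the ball about $\bar y$ of radius $\min\{\frac12,\frac1{2MH}\}$. We claim that $\lambda_k=1$ for all large $k$ with $y_k\in U$.

If $\lambda_k<1$, the stepsize $t=\lambda_k/\delta\le1$ was rejected. For large $k$ we have $\|td_k\|\le M\lambda_k\rho_k/\delta\le\frac12$, so (10) applies and
$$(1-2\sigma t)\rho_k\le\sqrt{1-2\sigma t}\;\rho_k<\|R(y_k+td_k)\|\le(1-t)\rho_k+HM^2t^2\rho_k^2 .$$
This gives $\lambda_k\rho_k>\delta(1-2\sigma)/(HM^2)$, which is false for large $k$. The claim is proved.

*Convergence.* Along a subsequence tending to $\bar y$ we now have $\rho_k=\lambda_k\rho_k\to0$, so $R(\bar y)=0$. For every large $k$ with $y_k\in U$, the claim and (10) give
$$\|y_{k+1}-\bar y\|=\left\|\nabla R(y_k)^{-1}\big[R(\bar y)-R(y_k)-\nabla R(y_k)(\bar y-y_k)\big]\right\|\le MH\|y_k-\bar y\|^2\le\tfrac12\|y_k-\bar y\| .$$
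So from one such $k$ onward, the iterates stay in $U$ and converge quadratically to $\bar y$.

Finally, $\nabla f_{\beta_k}(y_{k+1})\to\nabla R(\bar y)^TR(\bar y)=0$, so $\tilde\alpha_k\ge\nu\bar\alpha$ for large $k$. As $\bar\alpha=\min\{\tilde\alpha_k,\alpha_{\max}\}$, we conclude that $\bar\alpha=\alpha_{\max}$. By Lemma 2.1,
$$\|r(\bar y)\|_\infty\le\frac{\log2}{\alpha_{\max}}\le\frac{\log2}{\sqrt2}\,\epsilon<\frac\epsilon2 .$$
This proves (2) and (3). $\square$

Parts (1)–(3) contain those of [2, Theorem 4.3], which assume in addition that the MCP is solvable and that $\nabla F$ is globally Lipschitz. Part (4) of that theorem assumes compactness of
$$\left\{y\ \Big|\ \|r(y)\|\le\|r(y_0)\|+\frac{\nu}{\nu-1}\,\frac{2\kappa}{\alpha_0}\right\}.\tag{11}$$
Its proof takes the parameters to increase from $\alpha_0$, which presupposes $\alpha_0\le\alpha_{\max}$. In that case (8) is a subset of (11), so our statement contains the original one. If $\alpha_0>\alpha_{\max}$ is admitted, compactness of (11) does not suffice, as the Appendix shows.

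The same proof covers the fixed-parameter method of [2, Theorem 3.4] for the function $p$.

**Corollary 4.1** *Consider a monotone NCP with $\nabla F$ locally Lipschitz, and iterate step (2) of Algorithm 4.1 with a fixed $\beta>0$. The iterates exist. Any accumulation point is a zero of $R_\beta$, and the whole sequence converges to it quadratically. There is an accumulation point if $F$ is also strongly monotone and Lipschitz continuous.*

**Proof** All indices lie in $J$ and $\nabla F(x)$ is positive semidefinite, so the problem is regular. The preceding proof applies with $\beta_k\equiv\beta$ and with the references to the parameter update omitted. In particular, $\|r\|$ is bounded along the iterates.

For the last assertion, $r=\min\{x,F(x)\}$ satisfies $(x-r)^T(F(x)-r)=0$. If $\mu>0$ is the modulus of strong monotonicity, then
$$\mu\|x\|^2-\|F(0)\|\,\|x\|\le x^TF(x)\le\|r\|\left(\|x\|+\|F(x)\|\right).$$
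Since $F$ grows at most linearly, a bound on $\|r\|$ gives a bound on $\|x\|$. $\square$

## 5 Relation to Earlier Proofs

In [2], each part of the convergence theorem has its own argument. Part (1) uses a block factorization of the Jacobian. Part (2) separates the cases of zero and positive limiting residual, and bounds the decrease of $f_\beta$ in terms of $\|\nabla f_\beta\|^2$. Part (3) makes a second line search estimate and then invokes the local convergence theorem for Newton's method. Part (4) is an induction over the changes of parameter. It passes through the natural residual at each change and sums a geometric series.

We know of no later proof for this particular algorithm. One can be assembled by replacing parts (2) and (3) with a proof for the damped Newton method on a fixed equation, such as [4] or [1, Theorem 3]. This leaves parts (1) and (4) as they were. Moreover, the proof in [1] also treats the line search twice. It first shows that an accumulation point is a root, with two cases according to the limiting stepsize, and then shows that unit steps are accepted near a root.

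Our proof establishes unit steps first, before the accumulation point is known to be a root. The root property then follows at once from $\lambda_k\rho_k\to0$, so a single line search estimate suffices. The inequality (9) that gives this limit also gives the level set, so the induction and the factor $\nu/(\nu-1)$ disappear.

For the approximation theorems, Proposition 3.1 replaces Lemma 3.4, Proposition 3.3 and Appendix 1 of [2], where three auxiliary functions are maximized in turn. Compared with [9, Proposition 3.1], it covers inexact zeros, including pairs of negative numbers, and at exact zeros it lowers the constant from $1$ to $\log^22$.

## 6 Conclusion

For a regular MCP with a locally Lipschitz Jacobian, the convergence theorem for the Chen–Mangasarian method follows from the decrease of $\|R_\beta(y)\|+\sqrt N\beta\log2$ and one Taylor estimate. For solvable problems, the approximation theorems follow from the arithmetic-geometric mean and Cauchy–Schwarz inequalities.

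## Appendix

We show that when $\alpha_0>\alpha_{\max}$, compactness of (11) implies neither convergence nor termination. The example is not used in any proof above.

Let $n=N=10^6$ and $g(t)=1+t-\sqrt{1+t^2}$. The function $g$ is concave, with $g'>0$, $g(0)=0$ and range $(-\infty,1)$. For $i<n$ take $l_i=0$, $u_i=\infty$ and $F_i(x)=x_i$. Let $x_n$ be free, with
$$F_n(x)=g(x_n)-S(x),\qquad S(x)=\sum_{i<n}x_i .$$
Here $y=x$, and $x=0$ is a solution. The Jacobian is Lipschitz and triangular with positive diagonal, so the MCP is regular. We have $r_i=x_i$ for $i<n$ and $|g(x_n)|=|\sum_ir_i|\le10^3\|r\|$. Hence the level sets of $\|r\|$ at levels below $10^{-3}$ are compact.

Take $\epsilon=10^{-4}$, $\alpha_{\max}=2\cdot10^4$, $\nu=\nu_1=2$ and $\delta=\frac14$. Start with $x_i=0$ for $i<n$ and $g(x_n)=-2\epsilon$. Then $\alpha_0=5\cdot10^6$, and the level in (11) is $2\epsilon(1+4\log2)<10^{-3}$. So (11) is compact.

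A zero of $R_{1/\alpha_{\max}}$ would have $x_i=(\log2)/\alpha_{\max}$ for $i<n$. It would therefore have $g(x_n)=S^*:=(n-1)(\log2)/\alpha_{\max}>34$, which is impossible. By Theorem 4.2(2), the iterates have no accumulation point.

Nor is the stopping test ever met. Concavity gives $F_n(y_{k+1})\le(1-\lambda_k)F_n(y_k)$. Either $\lambda_0\le\frac14$, or $\lambda_0=1$ and direct evaluation gives $F_n(y_1)<-0.009$. In both cases $F_n(y_1)\le-\frac32\epsilon$ and $0\le S(y_1)<1$. For $k\ge1$ the parameter is $\alpha_{\max}$ and the first $n-1$ equations are affine, so $S^*-S(y_{k+1})=(1-\lambda_k)(S^*-S(y_k))$. Consequently
$$F_n(y_k)\le-\tfrac32\epsilon\left(1-S(y_k)/S^*\right),\qquad k\ge1 .$$
If $S(y_k)\le2$, this is less than $-\epsilon$. If $S(y_k)>2$, then $F_n(y_k)<-1$ because $g<1$. Thus no iterate is $\epsilon$-accurate.
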